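# The Critical Drift Rate of Adaptive Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown linear system can be stabilized by adaptive feedback if its parameters change slowly enough. We determine exactly how slowly for the system $x_{t+1}=A_tx_t+u_t+w_t$ in $\mathbb R^d$. If the only prior information is that $A_t$ moves by at most $\nu$ per step in spectral norm, then a stabilizing feedback law exists if and only if $\nu<1/d$. If $A_t$ is a Gauss–Markov process with independent entries, then mean-square stabilization is possible if and only if an explicit $d\times d$ matrix has spectral radius below one. This extends the scalar criterion of Meyn and Caines (1987) to every dimension. Our controllers rest on the second-order recursion of the LASER algorithm for online regression with drift. Our impossibility results apply to all feedback laws.

## I. Introduction

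We study the control of an unknown linear system. At each step the controller observes a state and chooses an input, and the system moves to a new state. The controller has to keep the state bounded, and it can learn about the system only from the trajectory that it is trying to control.

Stabilizing controllers for systems with fixed parameters have been known for decades [2], [3]. A main reason for adaptation, however, is that parameters do not stay fixed. An aircraft burns fuel, and a motor warms up. Many results show that stability survives if the parameters vary *sufficiently slowly* [4]–[8]. These results concern particular controllers, and the permitted speed generally depends on a known set containing the parameters. They leave open the speed at which *every* controller fails.

This question belongs to the study of the maximum capability of feedback [9]–[12]. Exact answers are known for parameters that are independent over time [13], for parameters that jump within a known finite set [10], [11], and for a single Gauss–Markov parameter [14]. To our knowledge, no critical rate is known for a system with more than one continuously drifting parameter. We find it, in every dimension, for fully actuated systems with an unknown state matrix.

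Our starting point is the LASER algorithm of Vaits, Moroshko and Crammer [1]. It fits a whole sequence of regressors, with a quadratic penalty on their drift, and it solves this problem by a dynamic program. Its guarantee holds for arbitrary inputs. This matters in control, where the inputs of the estimator are produced by its own errors.

Sec. II and Sec. III define the problem and two models of drift. Sec. IV presents the controllers, and Sec. V reviews earlier work. Sec. VI contains three results.

1. Under worst-case drift, the critical rate is exactly $1/d$ in spectral norm and $1/\sqrt d$ in Frobenius norm. A known bound $\|A_t\|\le M$, with $M\ge1$, changes it by at most a factor of two.
2. Under Gauss–Markov drift, the critical variance is the reciprocal of an explicit spectral radius. For long memory and large $d$, the critical standard deviation per entry is asymptotic to $2/(\sqrt e\,d)$.
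3. For the scalar-output model of order $p$, the unmodified Kalman regulator is mean-square stable whenever the total drift variance is below $1/(ep)$. This last condition is only sufficient.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle_F$ for the Frobenius norm and inner product. For $S\succ0$ let $\|B\|_S^2=\operatorname{tr}(BSB^\top)$. The standard basis is $f_1,\dots,f_d$. The $k$th elementary symmetric polynomial of the eigenvalues of $S$ is $\mathcal E_k(S)$, with $\mathcal E_0=1$ and $\mathcal E_{d+1}=0$.

## II. Stationary Adaptive Control

The plant is
$$x_{t+1}=A_tx_t+u_t+w_t,\qquad t=0,1,\dots \tag{1}$$
with state $x_t$, input $u_t$ and disturbance $w_t$, all in $\mathbb R^d$. The controller sees neither $A_t$ nor $w_t$.

A *feedback law* is any sequence of maps $u_t=\pi_t(x_0,\dots,x_t)$. It *stabilizes* a class of sequences $(A_t)$ if $\sup_t\|x_t\|<\infty$ for every sequence in the class, every $x_0$ and every bounded disturbance.

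A known invertible input matrix can be absorbed in $u_t$. Having fewer actuators, or seeing only part of the state, restricts the available laws. Our impossibility results therefore cover those cases too.

A *certainty-equivalence* controller keeps an estimate $\hat A_t$ and applies $u_t=-\hat A_tx_t$, so that
$$x_{t+1}=(A_t-\hat A_t)x_t+w_t .$$
The next state is thus the prediction error on the current state, and relative errors multiply. When $A_t$ is constant, a large relative error teaches the estimator something permanent. Classical stability proofs build on this fact.

## III. Non-Stationary Adaptive Control

When $A_t$ drifts, what has been learned goes out of date. Each step reveals $A_t$ in one direction, while it drifts in all $d$ directions. We use two models.

**Worst-case drift.** Let $\mathcal A(\nu)$ be the class of sequences with $\|A_{t+1}-A_t\|\le\nu$ for all $t$. Let $\mathcal A(\nu,M)$ be the subclass in which also $\|A_t\|\le M$ for all $t$.

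**Gauss–Markov drift.** For known $|\alpha|<1$, $\sigma>0$ and $r>0$, let
$$A_{t+1}=\alpha A_t+\sigma Z_t,\qquad w_t\sim\mathcal N(0,rI). \tag{2}$$
The entries of $Z_t$ are standard normal, and those of $A_0$ are $\mathcal N(0,\sigma^2/(1-\alpha^2))$. All these variables are independent, and $x_0$ is deterministic. In this model feedback laws are measurable and may use an independent random seed. A law is *mean-square stabilizing* if $\sup_t\mathbb E\|x_t\|^2<\infty$.

## IV. Algorithms for Non-Stationary Control

### A. The LASER recursion

Consider inputs $z_t\in\mathbb R^d$, labels $y_t\in\mathbb R^d$, an initial estimate $\hat A_1$ and a parameter $r>0$. Up to scaling, the objective of [1], summed over the output coordinates, is
$$Q_n(B_1,\dots,B_n)=\|B_1-\hat A_1\|_F^2+\sum_{t=1}^{n-1}\|B_{t+1}-B_t\|_F^2+\frac1r\sum_{t=1}^n\|y_t-B_tz_t\|^2 .$$
Its dynamic program starts from $\Sigma_1=I$ and alternates two steps. The measurement step is
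$$\begin{aligned}
s_t&=r+z_t^\top\Sigma_tz_t, &\varepsilon_t&=y_t-\hat A_tz_t,\\
\hat A_t^+&=\hat A_t+\frac{\varepsilon_tz_t^\top\Sigma_t}{s_t},\qquad &P_t&=\Sigma_t-\frac{\Sigma_tz_tz_t^\top\Sigma_t}{s_t}.
\end{aligned}\tag{3}$$
The drift step is
$$\hat A_{t+1}=\hat A_t^+,\qquad \Sigma_{t+1}=P_t+I. \tag{4}$$

The first lemma restates the dynamic program of [1, Lemmas 1 and 2] in the form we need. Appendix A gives a short proof.

**Lemma 1.** *Under (3) and (4), for all matrices $B_1,\dots,B_n$,*
$$\sum_{t=1}^n\frac{\|\varepsilon_t\|^2}{s_t}\le Q_n(B_1,\dots,B_n).$$

The second lemma shows that a large denominator $s_t$ uses up trace.

**Lemma 2.** *Under (3), the quantity $\delta_t=\operatorname{tr}\Sigma_t-\operatorname{tr}P_t$ is nonnegative, and $s_t\le2r+\delta_t\|z_t\|^2$.*

*Proof.* We have $\delta_t=\|\Sigma_tz_t\|^2/s_t$. By the Cauchy–Schwarz inequality,
$$\delta_t\|z_t\|^2\ge\frac{(z_t^\top\Sigma_tz_t)^2}{s_t}=\frac{(s_t-r)^2}{s_t}\ge s_t-2r. \qquad\blacksquare$$

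### B. LAPRO: LASER with probing

In $\mathcal A(\nu)$, the plant can drift arbitrarily far in a direction that the state does not visit. Our worst-case controller therefore probes all directions from time to time.

Its parameters are a rate $\nu<1/d$, a disturbance bound $W>0$ and a bound $M_0$ on $\|A_0\|$. We remove the need to know them in Sec. VI-A. Since $d^2\nu^2<1$, we can choose $r\in(0,1]$ with
$$\gamma:=\sqrt{(d+2r)(d\nu^2+r)}<1 .$$
Define
$$G(K)=\big(2(K+1)^2\big)^{d+1}\exp\Big(\frac{(d+1)^3}{2r}\Big).$$
Because $G$ is a polynomial, there is an integer $N\ge1$ such that
$$G(K_*)\,\gamma^N\le\tfrac12,\qquad\text{where } K_*=N+2(d+1)^2. \tag{5}$$

The controller runs in episodes and keeps a reference matrix $\bar A$. The first episode uses $\bar A=0$ and $K=K_0:=M_0+d$. Later episodes use $K=K_*$. An episode that starts at time $\tau$ has two phases.

**Probing.** For $i=1,\dots,d+1$, at time $t=\tau+i-1$, apply
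$$u_t=-\bar Ax_t+a_if_i,\qquad a_i=(K+1)^2\max\{\|x_t\|,W\},$$
where $f_{d+1}=0$. Then replace $\bar A$ by the matrix $\bar A'$ with columns
$$\bar A'f_i=\bar Af_i+\frac{x_{\tau+i+1}-u_{\tau+i}-\bar Ax_{\tau+i}}{a_i},\qquad i=1,\dots,d. \tag{6}$$

**Tracking.** At time $\tau+d+1$, start (3) and (4) from the estimate $\bar A'$ and the covariance $I$. While $\|x_t\|>W/r$, and for at most $N$ steps, apply $u_t=-\hat A_tx_t$ and update with
$$z_t=\frac{x_t}{\|x_t\|},\qquad y_t=\frac{x_{t+1}-u_t}{\|x_t\|}.$$
The next episode begins as soon as tracking stops.

### C. The Kalman regulator

For the model (2), we use (3) with $z_t=x_t$ and $y_t=x_{t+1}-u_t$. We start from $\hat A_0=0$ and $\Sigma_0=\sigma^2(1-\alpha^2)^{-1}I$, and replace (4) by
$$\hat A_{t+1}=\alpha\hat A_t^+,\qquad\Sigma_{t+1}=\alpha^2P_t+\sigma^2I. \tag{7}$$
The regulator applies $u_t=-\hat A_tx_t$. It uses no probing, projection or resets.

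### D. Discussion

A first-order estimator gives a weaker guarantee. For the normalized gradient method projected on $\{\|A\|\le M\}$, even without noise, the usual argument bounds the average squared relative error by $4dM\nu+o(1)$. This certifies only $\nu<1/(4dM)$. The regret bound of [1] also depends on $M$, through the size of the labels.

We remove this dependence by using LASER in a different regime. In [1] the drift penalty is large, so that label noise is averaged out. We take it small relative to the loss, because a bounded disturbance is negligible once the state is large. We also omit the shrinkage of the predictions, and we replace the eigenvalue bound of [1] by Lemma 2.

## V. Related Work

Stability under slow variation was proved by Kreisselmeier [4], Middleton and Goodwin [5], and Miller and Shahab [7], and in a stochastic setting by Guo [6]. Yu, Gupta and Wierman [8] use convex body chasing. Their bound involves the competitive ratio of that problem, which is now known to be linear in the number of parameters [15]. These works allow more general plants than (1), but they give sufficient conditions only.

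Xie and Guo [9] found the critical Lipschitz constant $3/2+\sqrt2$ for unknown scalar nonlinear systems. Xue, Guo and Huang [10] and Xue and Guo [11] characterized stabilizability for hidden Markov jump parameters. Zames, Lin and Wang [16] bounded the accuracy with which slowly varying systems can be identified. The closest predecessor of Theorem 4 is the work of Meyn and Caines [14], who obtained the condition $\sigma^2<1$ for (2) with $d=1$. Guo and Meyn [17] extended that first-order analysis beyond Gaussian noise.

Several of our tools have earlier sources.

- The recursion (3), (4) is a Kalman filter. Its deterministic least-squares interpretation is classical [18], and its worst-case prediction error is also studied in [19]. Guo [20] analyzed the trace of its covariance under an excitation condition.
- Probing with rapidly growing inputs appears in Chen and Hazan [21] and in Ghai et al. [22].
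- Restarting when a guaranteed bound fails is standard in switching control [23].
- Chen and Hazan [21] prove a lower bound on transients by revealing one fixed matrix a direction at a time. Our adversary reveals $d$ overlapping increments simultaneously and continues forever.
- Following the expected characteristic polynomial through rank-one updates is familiar from Marcus, Spielman and Srivastava [24].

## VI. Stability Bounds

We state the two main results first.

**Theorem 3.** *Let $d\ge1$.*

1. *The class $\mathcal A(\nu)$ can be stabilized if and only if $\nu<1/d$. A single feedback law works for all $\nu<1/d$.*
2. *The class $\mathcal A(2/d,1)$ cannot be stabilized.*
3. *For $d\ge2$ and $M\ge2$, the class $\mathcal A\big(\frac1{d-1}+\frac1{M-1},M\big)$ cannot be stabilized.*

The destabilizing sequence in part 1 may be unbounded. Parts 2 and 3 show that this has little effect on the answer. For every $M\ge1$, the critical rate of $\mathcal A(\cdot,M)$ lies between $1/d$ and $2/d$. It is $(1+o(1))/d$ when $d$ and $M/d$ tend to infinity. For $M<1$, the input $u_t=0$ is stabilizing at every rate.

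For Gauss–Markov drift, let $\rho_d(\alpha)$ be the spectral radius of the nonnegative matrix
$$H_{kj}=(k+1)\binom{d-j}{k+1-j}\alpha^{2j},\qquad0\le k,j\le d-1, \tag{8}$$
where $H_{kj}=0$ for $j>k+1$, and $\alpha^0=1$.

**Theorem 4.** *In the model (2), if $\sigma^2\rho_d(\alpha)<1$, then the Kalman regulator is mean-square stabilizing. Otherwise $\mathbb E\|x_t\|^2\to\infty$ under every feedback law.*

For example, $\rho_1(\alpha)=1$ recovers [14], and $\rho_2(\alpha)=1+\alpha^2+\sqrt{1+\alpha^4}$. The memory $\alpha$ plays no role in dimension one, but it already matters in dimension two.

### A. Analysis of LAPRO

The argument has three steps. Lemma 5 bounds the product of the prediction errors, Lemma 6 describes a probing phase, and Theorem 7 combines them.

**Lemma 5.** *Under (3) and (4) with $\Sigma_1=I$ and $\|z_t\|=1$, for all $B_1,\dots,B_n$,*
$$\prod_{t=1}^n\|\varepsilon_t\|^2\le\Big(\frac{(d+2r)\,Q_n(B_1,\dots,B_n)}n\Big)^n .$$

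*Proof.* We have $\operatorname{tr}\Sigma_{t+1}=\operatorname{tr}\Sigma_t-\delta_t+d$ and $\Sigma_{n+1}\succeq I=\Sigma_1$. Hence $\sum_t\delta_t\le nd$, and Lemma 2 gives $\sum_ts_t\le n(d+2r)$. Write the product as $\prod_t(\|\varepsilon_t\|^2/s_t)\cdot\prod_ts_t$. Apply the arithmetic–geometric mean inequality to each factor, and use Lemma 1 for the first. ∎

**Lemma 6.** *Consider a probing phase that starts at time $\tau$. Suppose that $\|A_t-\bar A\|\le K$, $\|A_{t+1}-A_t\|\le1$ and $\|w_t\|\le W$ for $\tau\le t\le\tau+d$. Then*
$$\|\bar A'-A_{\tau+d+1}\|_F^2\le(d+1)^3,$$
*and for $\tau\le t\le\tau+d+1$,*
$$\|x_t\|\le\big(2(K+1)^2\big)^{d+1}\max\{\|x_\tau\|,W\}.$$

The proof is in Appendix B.

**Theorem 7.** *Let $\nu<1/d$. Suppose that $\|A_0\|\le M_0$, and that $\|A_{t+1}-A_t\|_F\le\sqrt d\,\nu$ and $\|w_t\|\le W$ for all $t$. Then LAPRO guarantees*
$$\sup_t\|x_t\|\le G(K_*)\,G(K_0)\max\{\|x_0\|,W/r\}. \tag{9}$$
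*Moreover, $\|x_t\|\le G(K_*)W/r$ for all large $t$. This last bound does not depend on $M_0$ or $x_0$.*

*Proof.* Each increment of $A_t$ has spectral norm at most $\sqrt d\,\nu\le1$.

We first check by induction that Lemma 6 applies in every episode. In the first episode, $\|A_t\|\le M_0+d=K_0$ for $t\le d$. If the lemma applies in one episode, then the new reference matrix has error at most $(d+1)^{3/2}$ when it is formed. The last step of the next probing phase occurs at most $N+d$ steps later. Throughout that phase the error is thus at most $(d+1)^{3/2}+N+d\le K_*$.

Now consider the first $n\ge1$ steps of a tracking phase that starts at time $t_0$. During these steps,
$$\varepsilon_t=\frac{x_{t+1}}{\|x_t\|},\qquad\|y_t-A_tz_t\|=\frac{\|w_t\|}{\|x_t\|}\le r .$$
Evaluated at the true matrices, $Q_n$ is therefore at most $(d+1)^3+n(d\nu^2+r)$. The product in Lemma 5 telescopes, and we obtain
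$$\frac{\|x_{t_0+n}\|^2}{\|x_{t_0}\|^2}\le\gamma^{2n}\Big(1+\frac{(d+1)^3}{n(d\nu^2+r)}\Big)^n\le\gamma^{2n}\exp\Big(\frac{(d+1)^3}r\Big). \tag{10}$$

Let episode $j\ge0$ start at time $\tau_j$, and put $R_j=\max\{\|x_{\tau_j}\|,W/r\}$. By Lemma 6 and (10), we have $\|x_t\|\le G(K)R_j$ for $\tau_j\le t\le\tau_{j+1}$, where $K$ is the value used in that episode. In particular, $R_1\le G(K_0)R_0$.

For $j\ge1$, tracking either stops with $\|x_t\|\le W/r$ or lasts $N$ steps. In the second case, (5) and (10) give $\|x_{\tau_{j+1}}\|\le R_j/2$. Hence $R_{j+1}\le\max\{R_j/2,W/r\}$, and both claims follow. ∎

*Proof of the positive part of Theorem 3.* Run LAPRO in stages $k=1,2,\dots$. Stage $k$ starts afresh at a time $t_k$, with $t_1=0$, and uses
$$\nu=(1-2^{-k})/d,\qquad W=2^k,\qquad M_0=2^k+t_k .$$
The stage ends if the state exceeds the bound (9), computed with $x_{t_k}$ in place of $x_0$.

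Fix a plant with rate below $1/d$ and a bounded disturbance. We have $\|\cdot\|_F\le\sqrt d\,\|\cdot\|$ and $\|A_{t_k}\|\le\|A_0\|+t_k$, so the hypotheses of Theorem 7 hold for all large $k$. Some stage therefore never ends, and the state is bounded. ∎

### B. Analysis of arbitrary feedback laws

Fix a feedback law. We first construct a trajectory. Lemma 8 then finds a slowly drifting plant that produces it, and Lemma 9 shows that it is unbounded.

Fix a window length $1\le\ell\le d$, and let $J_t=\{j\ge0:t-\ell<j\le t\}$. We construct states $x_t$, unit vectors $h_t$ and matrices $S_t$, while maintaining
$$h_t\perp x_j\ \text{ for }0<t-j<\ell,\qquad\beta_t:=|h_t^\top x_t|\ge1. \tag{11}$$
On any set of at most $\ell$ consecutive indices, (11) makes the matrix $(h_i^\top x_j)$ triangular and nonsingular.

Start from $x_0=h_0=f_1$ and $S_{-1}=0$. At step $t$, the feedback law supplies $u_t$, and we proceed as follows.

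1. Choose a correction matrix $C_t$, and put $o_t=(S_{t-1}+C_t)x_t+u_t$.
2. Choose a unit vector $h_{t+1}$ orthogonal to all $x_j$ with $0\le t-j<\ell-1$.
3. For each $j\in J_t$, write the component of $x_t$ orthogonal to $x_j,\dots,x_{t-1}$ as $a_{j,t}\xi_{j,t}$. Write the component of $h_{t+1}$ orthogonal to $h_{j+1},\dots,h_t$ as $b_{j,t}\psi_{j,t}$. Here $\xi_{j,t}$ and $\psi_{j,t}$ are unit vectors, and $a_{j,t},b_{j,t}>0$. Put
$$E_t=\frac1\ell\sum_{j\in J_t}\psi_{j,t}\xi_{j,t}^\top .$$
4. Choose a sign $\chi_t\in\{-1,1\}$, and set
$$S_t=S_{t-1}+C_t+\chi_tE_t,\qquad w_t=\chi_th_{t+1},\qquad x_{t+1}=S_tx_t+u_t+w_t .$$

Both components in step 3 are nonzero. For the first, $h_t$ is orthogonal to $x_j,\dots,x_{t-1}$, so $a_{j,t}\ge\beta_t\ge1$. For the second, $h_{t+1}$ is orthogonal to $x_{j+1},\dots,x_t$. By nonsingularity, no nonzero combination of $h_{j+1},\dots,h_t$ has this property.

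For fixed $j$, the vectors $\xi_{j,t}$ with $j\le t<j+\ell$ form the Gram–Schmidt orthonormalization of $x_j,\dots,x_{j+\ell-1}$. The vectors $\psi_{j,t}$ form that of $h_{j+1},\dots,h_{j+\ell}$. Hence
$$O_j=\sum_{t=j}^{j+\ell-1}\chi_t\psi_{j,t}\xi_{j,t}^\top$$
has spectral norm one, and it is known after step $j+\ell-1$. Set $O_j=0$ for $j<0$.

The three parts of Theorem 3 use the following choices.

| Part | $\ell$ | $C_t$ | Extra condition on $h_{t+1}$ | Rule for $\chi_t$ |
|---|---|---|---|---|
| 1 | $d$ | $0$ | none | $\chi_th_{t+1}^\top o_t\ge0$ |
| 2 | $d$ | $-O_{t-d}/d$ | none | $\chi_th_{t+1}^\top o_t\ge0$ |
| 3 | $d-1$ | $-S_{t-1}/(M-1)^2$ | $h_{t+1}\perp o_t$ | $\chi_t\langle S_{t-1},E_t\rangle_F\le0$ |

In each case $h_{t+1}$ is subject to at most $d-1$ orthogonality constraints, so it exists. Define
$$g_t=h_{t+1}^\top E_tx_t=\frac1\ell\sum_{j\in J_t}a_{j,t}b_{j,t}>0 .$$
Then $h_{t+1}^\top x_{t+1}=h_{t+1}^\top o_t+\chi_t(g_t+1)$. In all three cases this gives
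$$\beta_{t+1}\ge g_t+1, \tag{12}$$
so (11) is maintained.

**Lemma 8.** *Define $A_{-1}=0$ and $A_t=A_{t-1}+C_t+O_t/\ell$. Then the constructed sequences satisfy (1), and $\|A_t-S_t\|\le1$.*

*Proof.* Apart from the common term $\sum_{j\le t}C_j$, both $A_t$ and $S_t$ are sums of the matrices $\chi_k\psi_{j,k}\xi_{j,k}^\top/\ell$ with $0\le j\le k<j+\ell$. The matrix $A_t$ contains those with $j\le t$, and $S_t$ contains those with $k\le t$. Therefore
$$A_t-S_t=\frac1\ell\sum_{j\in J_t}\ \sum_{t<k<j+\ell}\chi_k\psi_{j,k}\xi_{j,k}^\top .$$
There are at most $\ell$ inner sums, each of norm at most one. Also, $\xi_{j,k}\perp x_t$ whenever $j\le t<k$. Hence $A_tx_t=S_tx_t$. ∎

Thus $(A_t)$ and $(w_t)$ are fixed sequences, with $\|w_t\|=1$, on which the feedback law produces exactly the trajectory $(x_t)$.

**Lemma 9.** *The trajectory is unbounded.*

*Proof.* Suppose that $\|x_t\|\le R$ for all $t$. Let $X_j$ be the $\ell$-dimensional volume of the parallelepiped spanned by $x_j,\dots,x_{j+\ell-1}$. Let $Y_j$ be the same volume for $h_j,\dots,h_{j+\ell-1}$. By Gram–Schmidt,
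$$X_j=\prod_{t=j}^{j+\ell-1}a_{j,t},\qquad Y_{j+1}=\prod_{t=j}^{j+\ell-1}b_{j,t}. \tag{13}$$
The Cauchy–Binet formula, the Cauchy–Schwarz inequality and (11) give
$$X_jY_j\ge\big|\det(h_i^\top x_k)_{j\le i,k<j+\ell}\big|=\prod_{t=j}^{j+\ell-1}\beta_t\ge1. \tag{14}$$

We have $1\le\beta_t\le a_{j,t}\le R$, and so $1\le X_j\le R^\ell$ and $R^{-\ell}\le Y_j\le1$. Since $b_{j,t}\le1$, (13) also gives $b_{j,t}\ge R^{-\ell}$. All logarithms below are therefore bounded. Adding or removing a bounded number of terms changes a sum by $O(1)$, uniformly in $T$.

For $t\ge\ell-1$, the arithmetic–geometric mean inequality gives
$$\log g_t\ge\frac1\ell\sum_{j\in J_t}\log(a_{j,t}b_{j,t}).$$
Sum over $t$, group the terms by $j$, and apply (13) and (14):
$$\begin{aligned}
\sum_{t=0}^T\log g_t&\ge\frac1\ell\sum_{j=0}^T\log(X_jY_{j+1})-O(1)\\
&\ge\frac1\ell\sum_{j=0}^T\log(X_jY_j)-O(1)\ \ge\ \sum_{t=0}^T\log\beta_{t+1}-O(1).
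\end{aligned}$$
On the other hand, (12) and $g_t\le R$ give $\log\beta_{t+1}\ge\log g_t+\log(1+1/R)$. Together these yield $(T+1)\log(1+1/R)\le O(1)$, which fails for large $T$. ∎

*Proof of the negative parts of Theorem 3.* It remains to check that $(A_t)$ lies in the stated class.

In part 1, $\|A_t-A_{t-1}\|=1/d$, so $(A_t)\in\mathcal A(\nu)$ for every $\nu\ge1/d$.

In part 2, $A_t=\frac1d\sum_{j\in J_t}O_j$. Hence $\|A_t\|\le1$ and $\|A_t-A_{t-1}\|\le2/d$.

In part 3, put $\eta=(M-1)^{-2}\le1$. Since $\|E_t\|_F\le1$, the rule for $\chi_t$ gives
$$\|S_t\|_F^2\le(1-\eta)^2\|S_{t-1}\|_F^2+1 .$$
By induction, $\|S_t\|_F\le\eta^{-1/2}=M-1$. Lemma 8 then gives $\|A_t\|\le M$, and
$$\|A_t-A_{t-1}\|\le\frac1{d-1}+\eta(M-1)=\frac1{d-1}+\frac1{M-1}. \qquad\blacksquare$$

Theorem 7 uses only the Frobenius norm of the increments, and in part 1 that norm equals $1/\sqrt d$. So if drift is measured in Frobenius norm, stabilization is possible exactly for rates below $1/\sqrt d$.

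### C. Analysis of Gauss–Markov drift

The covariance recursion is nonlinear, and it is driven by the state. However, it becomes linear in expectation if we follow the symmetric polynomials of the covariance, weighted by $s_t$.

**Lemma 10.** *Let $\Sigma\succeq0$, $s=r+z^\top\Sigma z$ and $P=\Sigma-\Sigma zz^\top\Sigma/s$. For $0\le k\le d$,*
$$s\,\mathcal E_k(P)=r\,\mathcal E_k(\Sigma)+z^\top D_k(\Sigma)z,$$
*where $D_k(\Sigma)\succeq0$ does not depend on $z$, and $\operatorname{tr}D_k(\Sigma)=(k+1)\mathcal E_{k+1}(\Sigma)$.*

*Proof.* Work in an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_i$. For $\omega\ge0$, the matrix determinant lemma gives
$$\begin{aligned}
s\det(I+\omega P)&=\det(I+\omega\Sigma)\Big(s-\sum_i\frac{\omega\lambda_i^2z_i^2}{1+\omega\lambda_i}\Big)\\
&=r\det(I+\omega\Sigma)+\sum_iz_i^2\lambda_i\prod_{j\ne i}(1+\omega\lambda_j).
\end{aligned}$$
Compare the coefficients of $\omega^k$. The matrix $D_k$ is diagonal in this basis. Its $i$th entry is the sum of all products of $k+1$ eigenvalues with distinct indices, one of which is $i$. Each such product appears $k+1$ times in the trace. ∎

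*Proof of Theorem 4.* Fix any feedback law, and run (3) and (7) alongside it. Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$ and the random seed.

Given $\mathcal F_t$, the rows of $A_t$ are independent Gaussian vectors with common covariance $\Sigma_t$, and the mean of $A_t$ is $\hat A_t$. This is the conditionally Gaussian filter [25]. It follows by induction, since given $\mathcal F_t$ each coordinate of $x_{t+1}$ is a linear observation of one row with independent Gaussian noise. Consequently,
$$x_{t+1}\mid\mathcal F_t\sim\mathcal N(v_t,s_tI),\qquad v_t=\hat A_tx_t+u_t. \tag{15}$$
The matrix $\Sigma_{t+1}$ is $\mathcal F_t$-measurable. By (7),
$$\sigma^2I\preceq\Sigma_t\preceq\frac{\sigma^2}{1-\alpha^2}I,\qquad0\preceq P_t\preceq\Sigma_t. \tag{16}$$

Put $m_{t,k}=\sigma^{-2k}s_t\,\mathcal E_k(P_t)$ and $m_t=(m_{t,0},\dots,m_{t,d-1})^\top$. By Lemma 10 and (15),
$$\mathbb E[m_{t+1,k}\mid\mathcal F_t]=\sigma^{-2k}\Big(r\,\mathcal E_k(\Sigma_{t+1})+(k+1)s_t\,\mathcal E_{k+1}(\Sigma_{t+1})+v_t^\top D_k(\Sigma_{t+1})v_t\Big).$$
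Expanding in the eigenvalues of $P_t$ gives
$$\mathcal E_{k+1}(\sigma^2I+\alpha^2P_t)=\sum_{j=0}^{k+1}\binom{d-j}{k+1-j}\sigma^{2(k+1-j)}\alpha^{2j}\mathcal E_j(P_t).$$
The terms with $j\le d-1$ contribute $\sigma^2(Hm_t)_k$. The term $j=d$ occurs only for $k=d-1$. It is nonnegative and bounded, because Lemma 10 gives $s_t\mathcal E_d(P_t)=r\det\Sigma_t$. Using (16), we obtain
$$\mathbb E[m_{t+1,k}\mid\mathcal F_t]=\sigma^2(Hm_t)_k+c_{t,k}+\sigma^{-2k}v_t^\top D_k(\Sigma_{t+1})v_t, \tag{17}$$
where $r\le c_{t,k}\le C$ for a deterministic constant $C$.

Suppose that $\sigma^2\rho_d(\alpha)<1$. The Kalman regulator has $v_t=0$, so $\mathbb Em_{t+1}\le\sigma^2H\,\mathbb Em_t+C\mathbf 1$ coordinatewise. Thus $\mathbb Em_t$ is bounded, and so is $\mathbb E\|x_{t+1}\|^2=d\,\mathbb Em_{t,0}$.

Suppose instead that $\sigma^2\rho_d(\alpha)\ge1$. By the Perron–Frobenius theorem, there is a probability vector $\mu$ with $\mu^\top H=\rho_d(\alpha)\mu^\top$. The last term of (17) is nonnegative, so for every law
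$$\mathbb E\,\mu^\top m_{t+1}\ge\mathbb E\,\mu^\top m_t+r,$$
where infinite values are allowed. By (16), $\mu^\top m_t\le C's_t$ for a constant $C'$. Hence
$$\mathbb E\|x_{t+1}\|^2\ge d\,\mathbb Es_t\ge drt/C'\to\infty. \qquad\blacksquare$$

In particular, probing cannot enlarge the stability region in this model. The next result describes that region in high dimension. Its proof is in Appendix C.

**Corollary 11.** *The function $\rho_d(\alpha)$ is nondecreasing in $|\alpha|$ and tends to $\rho_d(1)$ as $|\alpha|\to1$. Moreover,*
$$\rho_d(1)\le\frac e4\,d(d+2),\qquad\lim_{d\to\infty}\frac{\rho_d(1)}{d^2}=\frac e4 .$$
*Hence the critical value of $\sigma$, in the limit $|\alpha|\to1$, is $(1+o(1))\,2/(\sqrt e\,d)$.*

At this threshold, the innovation $\sigma Z_t$ has Frobenius norm close to $2/\sqrt e$. Feedback therefore tolerates random drift that is faster than the worst-case limit by a factor of order $\sqrt d$.

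### D. Analysis of higher-order plants

Lemma 2 also applies to the classical scalar-output model
$$y_{t+1}=\theta_t^\top\phi_t+u_t+w_t,\qquad\phi_t=(y_t,\dots,y_{t-p+1})^\top,\qquad\theta_{t+1}=F\theta_t+\zeta_t .$$
Here $\|F\|<1$, $\zeta_t\sim\mathcal N(0,\Lambda)$ and $w_t\sim\mathcal N(0,r)$ with $r>0$. The vector $\theta_0$ is Gaussian, all these variables are independent, and $\phi_0$ is deterministic.

The Kalman regulator starts from the mean and covariance of $\theta_0$. It uses (3) with input $\phi_t$ and label $y_{t+1}-u_t$. It then sets $\hat\theta_{t+1}=F\hat\theta_t^+$ and $\Sigma_{t+1}=FP_tF^\top+\Lambda$. Its input is $u_t=-\hat\theta_t^\top\phi_t$.

**Theorem 12.** *If $\operatorname{tr}\Lambda<1/(ep)$, then $\sup_t\mathbb Ey_t^2<\infty$.*

*Proof.* Let $\mathcal F_t$ be generated by the outputs up to time $t$, and let $\tau_t=\operatorname{tr}\Sigma_t$. Then $\tau_{t+1}$ is $\mathcal F_t$-measurable, and
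$$\tau_{t+1}\le\|F\|^2(\tau_t-\delta_t)+\operatorname{tr}\Lambda\le\tau_t-\delta_t+\operatorname{tr}\Lambda .$$
The first inequality shows that $\tau_t\le\bar\tau$ for a constant $\bar\tau$.

Put $\kappa=e^{-1/p}$ and $U_t=\sum_{i=0}^{p-1}\kappa^iy_{t-i}^2$. Then $\|\phi_t\|^2\le e\kappa U_t$ and $U_{t+1}\le y_{t+1}^2+\kappa U_t$. As in (15), $\mathbb E[y_{t+1}^2\mid\mathcal F_t]=s_t$. By Lemma 2,
$$\mathbb E[U_{t+1}\mid\mathcal F_t]\le2r+\kappa(1+e\delta_t)U_t\le2r+\kappa\exp(e\delta_t)U_t .$$
For $V_t=\exp(e\tau_t)U_t$, this gives
$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le2r\exp(e\bar\tau)+\exp(e\operatorname{tr}\Lambda-1/p)\,V_t .$$
The last coefficient is below one, and $y_t^2\le V_t$. ∎

The condition involves neither $F$ nor $r$. In particular, the stationary variance of the parameters may be arbitrarily large.

## VII. Summary and Conclusions

We determined the speed of drift at which adaptive stabilization of (1) becomes impossible, both in the worst case and for Gauss–Markov parameters. In the worst case, the LASER dynamic program and a bound on the trace of its covariance give stability at every rate below $1/d$. At rate $1/d$, an adversary with scaled orthogonal increments defeats every feedback law. In the random case, the weighted symmetric polynomials of the covariance obey a linear recursion, which gives the exact condition.

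Several questions remain. The constant for plants with a known bound $M\ge1$ is determined here only within the limits of Theorem 3. The gain in Theorem 7 is very large, and we have not optimized it. We have no matching impossibility result for Theorem 12. Finally, all our controllers assume that the effect of the input is known, and we do not know the critical rate when the input matrix also drifts.

## Appendix

### A. Proof of Lemma 1

The Sherman–Morrison formula gives $P_t^{-1}=\Sigma_t^{-1}+z_tz_t^\top/r$. We claim that for every matrix $B$,
$$\|B-\hat A_t\|^2_{\Sigma_t^{-1}}+\frac1r\|y_t-Bz_t\|^2=\|B-\hat A_t^+\|^2_{P_t^{-1}}+\frac{\|\varepsilon_t\|^2}{s_t}. \tag{18}$$
The quadratic parts of the two sides agree. At $B=\hat A_t^+$ we have
$$y_t-Bz_t=\frac{r\varepsilon_t}{s_t},\qquad(B-\hat A_t)\Sigma_t^{-1}=\frac{\varepsilon_tz_t^\top}{s_t}.$$
So the gradient of the left side vanishes there, and its value is $\|\varepsilon_t\|^2(z_t^\top\Sigma_tz_t+r)/s_t^2=\|\varepsilon_t\|^2/s_t$. This proves (18).

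For any matrix $X$, the minimum of $\|Y\|^2_{P_t^{-1}}+\|X-Y\|_F^2$ is attained at $Y=X(P_t+I)^{-1}P_t$, and it equals $\|X\|^2_{(P_t+I)^{-1}}$. Take $X=B_{t+1}-\hat A_{t+1}$ and $Y=B_t-\hat A_t^+$. For $t<n$ this gives
$$\|B_{t+1}-\hat A_{t+1}\|^2_{\Sigma_{t+1}^{-1}}\le\|B_t-\hat A_t^+\|^2_{P_t^{-1}}+\|B_{t+1}-B_t\|_F^2 .$$
Combine these inequalities with (18) at $B=B_t$, for $t=1,\dots,n$. The intermediate terms cancel. Dropping the nonnegative term $\|B_n-\hat A_n^+\|^2_{P_n^{-1}}$ gives the lemma. ∎

### B. Proof of Lemma 6

For $1\le i\le d+1$ and $t=\tau+i-1$, we have $x_{t+1}=a_i(f_i+\omega_i)$, where
$$\omega_i=\frac{(A_t-\bar A)x_t+w_t}{a_i},\qquad\|\omega_i\|\le\frac1{K+1}.$$
Thus $\|x_{t+1}\|\le2a_i$. Each step multiplies $\max\{\|x_t\|,W\}$ by at most $2(K+1)^2$, which proves the bound on the state.

For $i\le d$, substitute $x_{\tau+i}=a_i(f_i+\omega_i)$ in (6):
$$\bar A'f_i=A_{\tau+i}f_i+(A_{\tau+i}-\bar A)\omega_i+\frac{w_{\tau+i}}{a_i}.$$
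The last two terms have total norm at most $K/(K+1)+1/(K+1)^2\le1$. Also, $\|A_{\tau+d+1}-A_{\tau+i}\|\le d$. Each of the $d$ columns of $\bar A'-A_{\tau+d+1}$ therefore has norm at most $d+1$. ∎

### C. Proof of Corollary 11

The spectral radius of a nonnegative matrix is continuous and nondecreasing in its entries. This gives the first claim. Now let $\alpha=1$.

For the upper bound, use the positive vector $v_j=\binom dj\lambda^j$ with $\lambda=d/2$. Since $\binom{d-j}{k+1-j}\binom dj=\binom d{k+1}\binom{k+1}j$,
$$(Hv)_k\le(k+1)\binom d{k+1}(1+\lambda)^{k+1}=(d-k)(1+\lambda)(1+1/\lambda)^k\,v_k .$$
We have $(1+1/\lambda)^k\le e^{2k/d}$, and $(d-k)e^{2k/d}$ is maximized at $k=d/2$. Hence $Hv\le\frac e4d(d+2)\,v$, which bounds the spectral radius.

For the lower bound, fix an integer $L\ge1$, and let $k=\lfloor d/2\rfloor$. Then $\rho_d(1)^L\ge(H^L)_{kk}$. This entry is a sum over closed walks $k=k_0,k_1,\dots,k_L=k$. Such a walk is described by the integers $i_n=k_{n-1}+1-k_n\ge0$, whose sum is $L$.

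Every such choice of $i_1,\dots,i_L$ stays within distance $L$ of $k$, so all choices occur once $d$ is large. As $d\to\infty$,
$$H_{k_{n-1}k_n}=(1+o(1))\frac{(d/2)^{1+i_n}}{i_n!}.$$
The multinomial theorem now gives
$$(H^L)_{kk}=(1+o(1))\Big(\frac{d^2}4\Big)^L\frac{L^L}{L!}.$$
Thus $\liminf_d\rho_d(1)/d^2\ge\frac14L/(L!)^{1/L}$. Letting $L\to\infty$ gives $e/4$. ∎

## References

[1] N. Vaits, E. Moroshko and K. Crammer, "Second-order non-stationary online learning for regression," arXiv:1303.0140, 2013.

[2] K. J. Åström and B. Wittenmark, "On self tuning regulators," *Automatica*, vol. 9, 1973.

[3] G. C. Goodwin, P. J. Ramadge and P. E. Caines, "Discrete-time multivariable adaptive control," *IEEE Trans. Automat. Control*, vol. 25, 1980.

[4] G. Kreisselmeier, "Adaptive control of a class of slowly time-varying plants," *Systems Control Lett.*, vol. 8, 1986.

[5] R. H. Middleton and G. C. Goodwin, "Adaptive control of time-varying linear systems," *IEEE Trans. Automat. Control*, vol. 33, 1988.

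[6] L. Guo, "On adaptive stabilization of time-varying stochastic systems," *SIAM J. Control Optim.*, vol. 28, 1990.

[7] D. E. Miller and M. T. Shahab, "Classical pole placement adaptive control revisited: linear-like convolution bounds and exponential stability," *Math. Control Signals Systems*, vol. 30, 2018.

[8] J. Yu, V. Gupta and A. Wierman, "Online adversarial stabilization of unknown linear time-varying systems," *IEEE Conf. Decision and Control*, 2023.

[9] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Automat. Control*, vol. 45, 2000.

[10] F. Xue, L. Guo and M. Huang, "Towards understanding the capability of adaptation for time-varying systems," *Automatica*, vol. 37, 2001.

[11] F. Xue and L. Guo, "Necessary and sufficient conditions for adaptive stabilizability of jump linear systems," *Commun. Inf. Syst.*, vol. 1, 2001.

[12] L. Guo, "Feedback and uncertainty: some basic problems and results," *Annual Reviews in Control*, vol. 49, 2020.

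[13] M. Athans, R. Ku and S. B. Gershwin, "The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Trans. Automat. Control*, vol. 22, 1977.

[14] S. P. Meyn and P. E. Caines, "A new approach to stochastic adaptive control," *IEEE Trans. Automat. Control*, vol. 32, 1987.

[15] N. Christianson, "A linear lower bound for convex body chasing in every norm," arXiv:2610.32670, 2026.

[16] G. Zames, L. Lin and L. Y. Wang, "Fast identification n-widths and uncertainty principles for LTI and slowly varying systems," *IEEE Trans. Automat. Control*, vol. 39, 1994.

[17] L. Guo and S. P. Meyn, "Adaptive control for time-varying systems: a combination of martingale and Markov chain techniques," *Int. J. Adaptive Control Signal Process.*, vol. 3, 1989.

[18] J. C. Willems, "Deterministic least squares filtering," *J. Econometrics*, vol. 118, 2004.

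[19] S. Yasini and K. Pelckmans, "Worst-case prediction performance analysis of the Kalman filter," arXiv:1611.02050, 2016.

[20] L. Guo, "Estimating time-varying parameters by the Kalman filter based algorithm: stability and convergence," *IEEE Trans. Automat. Control*, vol. 35, 1990.

[21] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *Conf. Learning Theory*, 2021.

[22] U. Ghai, X. Chen, E. Hazan and A. Megretski, "Robust online control with model misspecification," *Learning for Dynamics and Control*, 2022.

[23] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Automat. Control*, vol. 31, 1986.

[24] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

[25] H.-F. Chen, P. R. Kumar and J. H. van Schuppen, "On Kalman filtering for conditionally Gaussian systems with random matrices," *Systems Control Lett.*, vol. 13, 1989.
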